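# A short finiteness proof for criss-cross type algorithms for linear complementarity problems with sufficient matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the criss-cross type algorithm of Csizmadia and Illés is finite for linear complementarity problems (LCPs) with sufficient matrices. One argument covers the minimal index rule, the most-often-selected-variable rule and the last-in-first-out (LIFO) rule. It also proves the LCP duality theorem for sufficient matrices, and its algorithmic EP form for arbitrary rational data.

For LIFO we require that, in an exchange pivot, the pair of variables selected second receives the later time stamp. The 2003 report of Csizmadia and Illés stamps the two entering variables in the opposite order. We show that with those stamps the algorithm can cycle on a positive semidefinite problem of order six, so a correction is unavoidable.

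**Keywords:** linear complementarity problem, sufficient matrix, criss-cross algorithm, cycling, EP theorem.

**Mathematics Subject Classification:** 90C33, 90C49.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* asks for $u,v\in\mathbb R^n$ with

$$-Mu+v=q,\qquad u\circ v=0,\qquad u,v\ge 0, \tag{P-LCP}$$

where $\circ$ is the coordinatewise product.

Sufficient matrices, defined by Cottle, Pang and Venkateswaran [3], include all $P$-matrices and all positive semidefinite matrices. For this class Fukuda and Terlaky [8] proved a duality theorem, and the criss-cross method with the minimal index rule is finite [8, 9]. Fukuda, Namiki and Tamura [7] extended the method to arbitrary rational matrices by allowing it to return a short proof of non-sufficiency.

Building on Zhang [14] and on Akkeleş, Balogh and Illés [1], Csizmadia and Illés [4] studied two rules that depend on the history of the run: LIFO and most-often-selected-variable (MOSV). Their main results are finiteness [4, Theorem 3.7] and an algorithmic proof of the EP theorem [4, Theorem 4.5]. Csizmadia, Illés and Nagy [5] later treated such rules together as *s-monotone* rules.

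The proof in [4] takes a minimal cycling example and compares three types of tableau in which a variable enters with three in which it leaves. It needs four auxiliary lemmas, the orthogonality theorem, and cited results on the sign structure and pivot invariance of sufficient matrices.

Our first goal is to remove this case analysis. An exchange pivot passes through a *singular* complementary set of columns. We attach the pivot row to that set, just as a basic solution is attached to a basis. The exchange pivot then becomes two ordinary steps, each changing one index by the same rule. Finiteness follows from three one-line identities (Lemma 3.3) and one observation on counters (Lemma 3.4). Of sufficiency we use only the definition. Both lemmas hold for every matrix, so the EP form needs no second finiteness proof.

Our second goal is to settle the order of the LIFO time stamps. **With the update formulas printed in [4, Section 3.3], the finiteness theorem is false**, as Section 3.5 shows. We prove it with the stamps of the two entering variables of an exchange pivot interchanged. The MOSV rule, the minimal index rule, and the statements of the duality and EP theorems need no change. No nondegeneracy is assumed, and ties may be broken arbitrarily.

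Several ingredients come from earlier work.

- Viewing single principal pivots, as in Murty's method [10], as a walk on a cube is due to Stickney and Watson [12]; see also [6]. Lemma 3.3 is an analogue of the Szabó–Welzl condition for unique sink orientations [13].
- Subtracting two basic solutions, adding two rows, and multiplying a row by a basic solution are devices from the minimal index literature [7, 8, 9].
- Following a variable with least counter, and storing one record per index to detect cycling, are ideas used in [4].
- We recall that [5] updates the counters in the order used here. We have not rechecked this and claim no priority for that order.

We know of no earlier source for the uniform treatment of singular and nonsingular sets used in our proof, or for the cycling example.

We use the following notation.

| Symbol | Meaning |
|---|---|
| $N$ | the index set $\{1,\dots,n\}$ |
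| pair $i$ | the variables $u_i$ and $v_i$ |
| $a\gneq 0$ | $a\ge0$ and $a\ne0$ |
| $C\triangle C'$ | symmetric difference |
| $e_i$ | the $i$-th unit vector |

## 2 Sufficient matrices

**Definition 2.1** ([3]). A vector $z\in\mathbb R^n$ is a *certificate* of non-sufficiency if

$$-z\circ Mz\gneq0\qquad\text{or}\qquad -z\circ M^Tz\gneq0 .$$

The matrix $M$ is *sufficient* if it has no certificate.

A basis of the system $-Mu+v=q$ is *complementary* if it contains exactly one variable of each pair. Write $\beta_i$ for the basic and $\nu_i$ for the nonbasic variable of pair $i$. Solving for the basic variables gives the *tableau*

$$\beta+\bar M\nu=\bar q .$$

For the initial basis $\beta=v$ we have $\bar M=-M$ and $\bar q=q$. Any linear combination of tableau rows is a linear combination of the original equations, so it has the form

$$x^Tu+y^Tv=q^Ty,\qquad\text{where } x=-M^Ty. \tag{1}$$

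The next lemma is needed only to show that the pivots can be carried out.

**Lemma 2.1.** *A certificate can be read from the tableau if (a) $\bar m_{kk}>0$, or (b) $\bar m_{kk}=\bar m_{lk}=0$ and $\bar m_{kl}\ne0$.*

*Proof.* (a) Put $\nu=e_k$ and $\beta=-\bar Me_k$. This solves the homogeneous system $v=Mu$, and $-u\circ Mu=-\beta\circ\nu=\bar m_{kk}e_k$.

(b) Add to row $l$ the multiple of row $k$ that makes the coefficient of $\nu_l$ equal to $1$. In the resulting equation (1), $\beta_l$ has coefficient $1$, while $\nu_k$ and all $\beta_i$ with $i\ne k,l$ have coefficient $0$. Hence $-y\circ M^Ty=x\circ y=e_l$. □

## 3 The alternative theorem of the linear complementarity problem

The dual problem of Fukuda and Terlaky [8] is

$$x+M^Ty=0,\qquad q^Ty=-1,\qquad x\circ y=0,\qquad x,y\ge0. \tag{D-LCP}$$

**Theorem 3.1** ([8]). *If $M\in\mathbb R^{n\times n}$ is sufficient and $q\in\mathbb R^n$, then exactly one of (P-LCP) and (D-LCP) has a solution.*

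The two problems cannot both be solvable, since (1) would give $0\le x^Tu+y^Tv=-1$. The algorithm below solves one of them (Theorem 3.5).

### 3.1 The criss-cross type algorithm

Each pair $i$ has a counter $s_i$. To *select* an index from a set means to take any member with the largest counter. We call each counter update a *step*, and number the steps $r=1,2,\dots$

| Rule | Initial counters | Update of $s_p$ in step $r$ |
|---|---|---|
| LIFO | $s_i=0$ | $s_p:=r$ |
| MOSV | $s_i=0$ | $s_p:=s_p+1$ |
| minimal index | $s_i=-i$ | $s_p$ keeps its value |

**Criss-cross type algorithm.** Start from the basis $v$ and repeat the following.

1. If $\bar q\ge0$, stop: the basic solution solves (P-LCP). Otherwise select $k$ from $\{i:\bar q_i<0\}$.
2. If $\bar m_{kk}>0$, stop with a certificate.
3. If $\bar m_{kk}<0$, make a *diagonal pivot*: swap $\beta_k$ with $\nu_k$. Update $s_k$ and return to 1.
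4. Now $\bar m_{kk}=0$. If row $k$ of $\bar M$ is nonnegative, stop: this row yields a solution of (D-LCP). Otherwise select $l$ from $\{i:\bar m_{ki}<0\}$.
5. If $\bar m_{lk}=0$, stop with a certificate. Otherwise make an *exchange pivot*: swap $\beta_k,\beta_l$ with $\nu_k,\nu_l$. Update first $s_k$, then $s_l$, and return to 1.

The exchange pivot is possible because its $2\times2$ block has determinant $-\bar m_{kl}\bar m_{lk}\neq0$. The certificates come from Lemma 2.1, and the stop in line 4 is justified below. For sufficient $M$ no certificate exists, and we have the algorithm of [4] with the LIFO stamps corrected.

### 3.2 Witnesses

**Definition 3.1.** Let $C\subseteq N$.

- A *primal witness* at $C$ is a solution of $-Mu+v=q$ with $u$ zero outside $C$ and $v$ zero on $C$. Its *value vector* is $w=u+v$.
- A *dual witness* at $C$ is a solution of $x+M^Ty=0$, $q^Ty<0$ with $y$ zero outside $C$ and $x$ zero on $C$. Its *value vector* is $w=x+y$.

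Take a complementary basis and let $C=\{i:u_i\text{ is basic}\}$. Its basic solution is a primal witness at $C$, with $w=\bar q$.

Suppose that $\bar q_k<0$ and $\bar m_{kk}=0$, and write row $k$ in the form (1). The variables $\nu_k$ and $\beta_i$ $(i\ne k)$ have coefficient zero. These are exactly the $u_i$ with $i\in C\triangle\{k\}$ and the $v_i$ with $i\notin C\triangle\{k\}$. Also $q^Ty=\bar q_k<0$. Thus **row $k$ is a dual witness at $C\triangle\{k\}$**, with

$$w_k=1,\qquad w_i=\bar m_{ki}\quad(i\ne k). \tag{2}$$

If this $w$ is nonnegative, then $(x,y)/|\bar q_k|$ solves (D-LCP), as claimed in line 4.

**Lemma 3.2.** *Let $p_r$ be the index updated in step $r$. Put $C_1=\emptyset$ and $C_{r+1}=C_r\triangle\{p_r\}$. Then every step $r$ has a witness at $C_r$, with value vector $w^r$, such that $p_r$ is a member of $\{i:w^r_i<0\}$ with the largest counter at the start of the step.*

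*Proof.* For a diagonal pivot, and for the first step of an exchange pivot, take the basic solution. For the second step of an exchange pivot take row $k$ of the same tableau and use (2). The preceding update of $s_k$ does not affect the selection of $l$, because $w_k=1$. □

We say that step $r$ *flips* $p_r$. The rest of the finiteness proof uses no tableaus and does not distinguish the two kinds of pivot.

### 3.3 Auxiliary lemmas

Given witnesses at $C$ and $C'$ with value vectors $w$ and $w'$, define their *product* $h\in\mathbb R^n$ by

$$h_i=\begin{cases}w_iw'_i&\text{if } i\in C\triangle C',\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 3.3.** *If two witnesses have product $h\gneq0$, then either both are primal and $u-u'$ is a certificate, or both are dual and $y+y'$ is a certificate.*

*Proof.* In each case below, the last equality follows coordinate by coordinate from the zero patterns in Definition 3.1. For two primal witnesses,

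$$-(u-u')\circ M(u-u')=-(u-u')\circ(v-v')=u\circ v'+u'\circ v=h .$$

For two dual witnesses,

$$-(y+y')\circ M^T(y+y')=(y+y')\circ(x+x')=y\circ x'+y'\circ x=h .$$

For a primal witness $(u,v)$ and a dual witness $(x',y')$,

$$q^Ty'=u^Tx'+v^Ty'=\sum_i h_i . \tag{3}$$

This last case is impossible, since $q^Ty'<0$ and $h\ge0$. □

**Lemma 3.4.** *Let $M$ be arbitrary. Under each of the three rules of Section 3.1, an infinite run contains two successive flips of the same index whose witnesses have product $h\gneq0$.*

*Proof.* Let $R$ be the set of indices flipped infinitely often. Consider only steps so late that no other index is flipped any more. Write $s^r$ for the counters at the start of step $r$.

Some step $a$ flips an index $p$ with

$$s^a_p<s^a_i\qquad\text{for all } i\in R\setminus\{p\}. \tag{4}$$

For the minimal index rule, take any flip of $\max R$. For the other two rules, $\min_{i\in R}s^r_i$ tends to infinity, so take a step in which it increases. Only one counter changes in that step, so that counter alone attained the minimum.

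Let $b$ be the next step that flips $p$, and let $i$ be any index flipped strictly between $a$ and $b$. Then $s^a_i>s^a_p$ by (4). We also have $s^b_i>s^b_p$:

- for LIFO, $s^b_i>a=s^b_p$;
- for MOSV, $s^b_i\ge s^a_i+1>s^a_p+1=s^b_p$;
- for the minimal index rule, the counters are constant.

Yet $p$ was selected in both steps. By Lemma 3.2, therefore, $w^a_i,w^b_i\ge0$, whereas $w^a_p,w^b_p<0$. The set $C_a\triangle C_b$ consists of $p$ and some of these indices $i$. Hence $h\ge0$ and $h_p>0$. □

### 3.4 Finiteness of the criss-cross type algorithm

**Theorem 3.5.** *Let $M\in\mathbb R^{n\times n}$ be sufficient and $q\in\mathbb R^n$. With any of the three rules of Section 3.1, and any resolution of ties, the algorithm stops after finitely many pivots with a solution of (P-LCP) or of (D-LCP).*

*Proof.* By Lemmas 3.4 and 3.3, an infinite run would yield a certificate. So would a stop in line 2 or line 5. Since $M$ has no certificate, the algorithm stops in line 1 or line 4. □

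This also completes the proof of Theorem 3.1.

### 3.5 The order of the time stamps

This subsection explains the correction. Nothing else depends on it.

In [4, Section 3.3] each variable has its own stamp. Line 1 compares the stamps of basic variables, and line 4 those of nonbasic variables. A diagonal pivot gives both of its variables the current time, as here. An exchange pivot assigns stamps as follows.

| | leaving $\beta_k$ | leaving $\beta_l$ | entering $\nu_k$ | entering $\nu_l$ |
|---|---|---|---|---|
| Section 3.1 above | $r$ | $r+1$ | $r$ | $r+1$ |
| printed in [4] | $r$ | $r+1$ | $r+1$ | $r$ |

**Proposition 3.6.** *With the stamps printed in [4] and a suitable resolution of the initial ties, the LIFO algorithm cycles on a problem with a positive semidefinite, nonsymmetric matrix of order six.*

*Proof.* Let

$$M=\begin{pmatrix}
0&-1&1&0&-3&-1\\
1&0&-1&-1&0&-3\\
-1&1&0&-3&-1&0\\
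0&1&3&1&-1&3\\
3&0&1&3&1&-1\\
1&3&0&-1&3&1
\end{pmatrix},\qquad
q=\begin{pmatrix}4\\4\\4\\11\\11\\11\end{pmatrix}.$$

We have $z^TMz=(z_4+z_5+z_6)^2\ge0$. A certificate would have $z^TMz<0$, so $M$ is sufficient. The data are invariant under the permutation $\pi=(1\,2\,3)(4\,5\,6)$.

Start at $C=\{1,2,5\}$ with all stamps zero, and resolve ties in the order $5,4,3,6,2,1$. The run begins as follows. The priority column lists the pairs by decreasing stamp of the basic variable in primal lines, and of the nonbasic variable in dual lines.

| Step | $C$ | Witness | $w$ | Priority | Flip |
|---|---|---|---|---|---|
| 1 | $\{1,2,5\}$ | primal | $(-4,1,8,11,1,13)$ | 5 4 3 6 2 1 | 1 |
| 2 | $\{2,5\}$ | dual | $(1,-1,-1,-1,0,-3)$ | 5 4 3 6 2 1 | 4 |
| 3 | $\{2,4,5\}$ | primal | $(111,-38,-23,4,-23,-176)$ | 1 4 5 3 6 2 | 5 |
| 4 | $\{2,4\}$ | primal | $(19,-15,-23,4,23,-38)$ | 5 1 4 3 6 2 | 3 |
| 5 | $\{2,3,4\}$ | primal | $(88,-61,23,-19,-23,-153)$ | 3 5 1 4 6 2 | 5 |
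| 6 | $\{2,3,4,5\}$ | primal | $(-4,-38,23,-19,23,-15)$ | 5 3 1 4 6 2 | 1 |
| 7 | $\{1,2,3,4,5\}$ | dual | $(1,-7,5,-4,4,-4)$ | 5 3 4 1 6 2 | 4 |
| 8 | $\{1,2,3,5\}$ | primal | $(-\frac92,-\frac{11}2,-\frac12,1,3,-1)$ | 1 4 5 3 6 2 | 1 |
| 9 | $\{2,3,5\}$ | primal | $(72,-19,4,19,-15,-91)$ | 1 4 5 3 6 2 | 5 |
| 10 | $\{2,3\}$ | primal | $(12,-4,4,19,15,-1)$ | 5 1 4 3 6 2 | 6 |

Each witness is checked by substitution into Definition 3.1. In the primal lines the principal minor $\det M_{CC}$ equals $1$, except in step 8, where it equals $16$. So these lines are complementary bases.

Each dual witness has coefficient $1$ on the variable $\beta_1$ of the preceding basis, and $0$ on $\nu_1$ and on the other basic variables. It is therefore row 1 of that tableau, and $\bar m_{11}=0$. Thus steps 1–2 and 6–7 are exchange pivots. The other steps join two bases, so their diagonal entries are nonzero, and hence negative by Lemma 2.1. They are diagonal pivots.

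After step 10 the set is $\{2,3,6\}$, and both priority orders are $6,5,1,4,3,2$. This is the image of the starting state under $\pi$. The starting state therefore recurs after 30 steps, and the run is infinite.

To start from the basis $v$, interchange the names of $u_i$ and $v_i$ for $i\in\{1,2,5\}$ and take the first tableau as the input. The renaming leaves $u^Tv$ unchanged on the solutions of the homogeneous system, so the new matrix is again positive semidefinite. □

The example locates the gap in [4, Lemma 3.5]. Its proof assumes that an infeasible variable with a smaller stamp than the selected one has not moved since the earlier basis. For steps 1 and 6 this fails at $u_4$. With our stamps, step 6 would select index 4.

## 4 EP theorems

An EP theorem, in the sense of Cameron and Edmonds [2], asserts that at least one of several alternatives holds, each with a proof of polynomial size that can be checked in polynomial time. To obtain one, we let the algorithm watch for the event in Lemma 3.4.

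**Modified criss-cross type algorithm.** Run the algorithm of Section 3.1. For each index $p$, store the set and the witness of the latest step that flipped $p$. When $p$ is flipped again, first compute the product $h$ of the stored and the current witness. If $h\gneq0$, stop with the certificate of Lemma 3.3. Otherwise replace the record and continue.

The records hold $O(n^2)$ numbers, and each test takes $O(n)$ arithmetic operations.

**Theorem 4.1.** *Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ be arbitrary. With any of the three rules of Section 3.1, the modified algorithm stops after finitely many pivots and returns one of the following:*

1. *a solution of (P-LCP);*
2. *a solution of (D-LCP);*
3. *a certificate that $M$ is not sufficient.*

*If $M$ and $q$ are rational, the encoding size of the output is bounded by a polynomial in that of $M$ and $q$. In case 3 it is bounded by a polynomial in that of $M$ alone.*

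*Proof.* An infinite run would contain the two flips of Lemma 3.4, and the test would stop it at the second. So the run is finite, and each stop gives one of the listed outputs.

By Cramer's rule, the entries of $\bar M$ are, up to sign, quotients of minors of $[-M,I]$. Those of $\bar q$ are, up to sign, quotients of minors of $[-M,I,q]$. The determinant of a rational matrix has size polynomial in the size of the matrix [11, Theorem 3.2]. Every output coordinate is obtained by a bounded number of arithmetic operations from $0$, $1$ and entries of at most two tableaus. This proves the bound in terms of $M$ and $q$.

The only certificate that involves $\bar q$ is $z=u-u'$, and we replace it before returning it. Consider the linear system in $\zeta$ that requires each coordinate of $(\zeta,M\zeta)$ to be $\ge1$, $=0$ or $\le-1$, according to the sign of the same coordinate of $(z,Mz)$. A positive multiple of $z$ satisfies this system, and every solution is a certificate. The feasible set lies in an orthant, so it has a vertex. Return such a vertex. By Cramer's rule its size is polynomial in that of $M$. □

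In particular, the EP theorem of [7], stated as Theorem 4.5 in [4], holds for all rational $M$ and $q$.

**Remark 4.2.** The modified algorithm in [4] stores only primal witnesses. Instead of storing dual ones, it stops at an exchange pivot unless, for every $j$, the entries $\bar m_{kj}$ and $\bar m_{jk}$ have opposite signs or both vanish. With the counters of Section 3.1 this variant is finite too.

Indeed, in an infinite run take the steps $a<b$ of Lemma 3.4. Their witnesses are of the same kind by Lemma 3.3. Two primal witnesses would have been detected, so both are dual. In the tableau of step $a$, put $\nu=e_k$ and $\beta=-\bar Me_k$. This solves $v=Mu$ and has the zero pattern of a primal witness at $C_a$. Its value vector $d$ has $d_k=1$ and $d_j=-\bar m_{jk}$ for $j\ne k$, so it has the same signs as $w^a$. Identity (3) with right-hand side $q=0$ gives $\sum_{i\in C_a\triangle C_b}d_iw^b_i=0$. This contradicts $h\gneq0$.

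## 5 Summary

Once the pivot row is treated as a witness at a singular complementary set, the criss-cross type algorithm has only one kind of step: flip a negative coordinate with the largest counter. An infinite run would produce two witnesses with a nonnegative, nonzero product, and their sum or difference would show that $M$ is not sufficient. This gives finiteness and the alternative theorem for sufficient matrices, and the EP theorem for arbitrary rational data.

The same viewpoint fixes the order of the LIFO stamps: the two pairs of an exchange pivot are stamped in the order in which they are selected. With the order printed in the report [4], cycling is possible.
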